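# Controllability of Space-Manipulator Systems in Bound Orbits by Joint Motion Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

This article studies which states a free-floating spacecraft-manipulator system can reach in a central Newtonian field when its revolute joints are the only actuators. The orbit is not prescribed and the potential is not truncated. We assume that the trace of the locked inertia tensor varies with the joint angles and that the principal moments are distinct in some configuration. We consider orbits that are sufficiently large compared with the spacecraft, at fixed total angular momentum and at energies too low for escape or impact. Outside an invariant set of codimension at least two, any two such states can be joined exactly, within joint limits and with arbitrarily small joint rates and accelerations. When the mechanical connection has infinite holonomy, the exceptional states are precisely the planar motions in a mirror plane of the spacecraft. Hence, for almost all inertial parameters, a single hinge can join any two such states. For manipulators that can reorient freely and have no joint or rate limits, we also find the sharp small-size asymptotics of the time needed to raise the eccentricity under a bound on the spin.

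**Keywords:** Space Robotics; Orbit–Attitude Coupling; Nonlinear Controllability; Geometric Mechanics

## 1. Introduction

The joints of a space manipulator can keep working after its propellant is exhausted. It is therefore natural to ask how much of the spacecraft's motion they can control. In free space, joint motion reorients the base through the holonomy of the mechanical connection [1–3]. It cannot move the center of mass (CoM) or change the spin angular momentum. Recent planners for slews and detumbling by arm motion work within this model [4].

In orbit, the gravity gradient couples the shape and attitude to the motion of the CoM. Monazzah Moghaddam and Chhabra [5] seek a single model of orbit, attitude and arm for use in control. Their Lagrange–Poincaré–Kepler equations assume an undisturbed reference orbit, and describe its effect on the robot. The opposite effect is small, but it can accumulate. Cyclic changes in the length of a dumbbell or tether are known to alter its orbit [6, 7].

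Two earlier works are closest to ours. Lian, Wang and Fu [8] proved controllability of the coupled orbit and attitude for a rigid spacecraft with dedicated attitude actuators, namely reaction wheels or gas jets. They combined recurrence with the Lie algebra rank condition, a method that also appears in Bonnard's work [9]. Harte and Gaffney [10] treated the quadrupole moment as a freely assigned input and optimized torque-free maneuvers. They proposed that only the symmetries of the field can forbid a rocket-free maneuver. They also asked whether maneuvers become more efficient if the torque is required to vanish only on average.

Neither work covers a general mechanism. With one hinge, the mass distribution moves along a single curve and the attitude is itself underactuated. We also use recurrence and the rank condition. Our main task is to establish that condition for the exact potential and for any number of joints. The results are the following.

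1. **Controllability at fixed total angular momentum.** Suppose that the locked inertia tensor has nonconstant trace and is triaxial somewhere. On sufficiently large bound orbits, any two states outside an invariant set of codimension at least two can be joined by arbitrarily gentle joint motion (Theorem 1(i)).

2. **The exact obstruction when the holonomy is infinite.** In this case the exceptional states are the planar motions in a mirror plane (Theorem 1(ii)). For almost all inertial parameters, a spacecraft with one hinge has no exceptional bound states on these orbits (Corollary 1).

3. **A sharp time law.** For a freely reorienting manipulator without joint or rate limits, we determine the leading term of the minimum time to raise the eccentricity at small spin (Theorem 2). For this maneuver, it answers the question on averaged torque in [10].

Section 2 collects the classical results that we use. Section 3 sets up the model. Section 4 develops the controllability theorem, Section 5 treats maneuver time, and Section 6 concludes. The longer proofs are in the appendices.

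## 2. Preliminaries of Geometric Control

The *leaf* of a family of vector fields through a point is the set reached by composing their flows in both time directions. The *rank condition* holds at a point if the iterated Lie brackets span the tangent space there. We use the following facts.

- **(P1)** A leaf of an analytic family is a connected immersed analytic submanifold, and its tangent spaces are spanned by the iterated brackets. A connected manifold on which the rank condition holds is a single leaf [11].
- **(P2)** Under the rank condition, the set reached from a point by forward flows, in arbitrarily short time, has nonempty interior (Krener's theorem) [11].
- **(P3)** A real analytic set is a locally finite union of analytic submanifolds [12]. If its codimension is at least two, removing it does not disconnect a connected open set.
- **(P4)** A geodesic that starts orthogonal to the fibers of a Riemannian submersion stays orthogonal to them [13].
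- **(P5)** On a simply connected analytic Riemannian manifold, a Killing field on a connected open subset extends globally [14].
- **(P6)** All $SL_2(\mathbb C)$-invariant polynomials without constant term vanish at a pair of binary forms if and only if some linear form divides each of the two to a power greater than half its degree (Hilbert's criterion) [15].
- **(P7)** The degree on $\mathbb C(\tau)$ extends to any finitely generated field extension. The extension is real valued on nonzero elements and satisfies $\deg fg=\deg f+\deg g$ and $\deg(f+g)\le\max(\deg f,\deg g)$ [16].

## 3. Dynamics of Spacecraft-Manipulator Systems in a Central Field

The spacecraft is a tree of bounded three-dimensional rigid bodies, connected by $n\ge1$ actuated revolute joints with angles $q\in\mathbb T^n$. Joint limits and self-collision constraints restrict actual motions to a nonempty connected open set $\mathcal Q\subseteq\mathbb T^n$. All formulas remain defined on the whole torus.

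The body frame has its origin at the system CoM and its axes parallel to those of the base. In this frame, $\nu_q$ is the mass distribution and $I(q)$ is the locked inertia tensor. The total mass is $m$, and all mass lies within a distance $\ell$ of the CoM. The planet is fixed and spherical, with gravitational parameter $\mu$. Except in Section 5 and Appendix G, we use units with $m=\mu=\ell=1$.

**Assumption 1.** (a) The function $\operatorname{tr}I(q)$ is not constant. (b) For some $q_0$, the tensor $I(q_0)$ has three distinct eigenvalues.

Part (a) says that, in some configuration, some joint separates two parts whose centers of mass both lie off its axis.

### 3.1. Equations of Motion

Let $\mathbf r$ and $p$ be the position and momentum of the CoM, and let $R\in SO(3)$ be the base attitude. Write $L=\mathbf r\times p$, and let $S$ be the angular momentum about the CoM. The total angular momentum $j=L+S$ is conserved, and we fix its value. Put

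$$\rho=R^T\mathbf r,\quad P=R^Tp,\quad \Pi=R^TS,\quad r=|\rho|,\quad x=1/r,\quad \gamma=\rho/r .$$

The exact potential is

$$U(\rho,q)=-\int\frac{d\nu_q(y)}{|\rho+y|}=-x+\frac{x^3}{2}\big(3\gamma^TI\gamma-\operatorname{tr}I\big)+O(x^4).\tag{1}$$

It is harmonic for $r>1$. It is also *regular at infinity*, by which we mean analytic in $(x,\gamma)\in(-1,1)\times S^2$.

The mechanical connection $\mathcal A$ is defined by $\Pi=I(\omega+\mathcal A\dot q)$, where $\omega$ is the base angular velocity. Since $S=j-\mathbf r\times p$, the equations of motion are

$$\dot{\mathbf r}=p,\qquad \dot p=-R\nabla U(\rho,q),\qquad \dot R=R\big(I^{-1}\Pi-\mathcal A\dot q\big)^\wedge ,\tag{2}$$

where $\omega^\wedge y=\omega\times y$. The joint motion can be prescribed, since the remaining Lagrange equations only determine the joint torques.

A *state* is a point $z=(\mathbf r,p,R,q)$ of $\mathcal M\times\mathbb T^n$, where $\mathcal M=\{r>1\}\times\mathbb R^3\times SO(3)$. It specifies the orbit, orbital phase, attitude, spin and shape. Equation (2) has the form

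$$\dot z=X_0(z)+\sum_i\dot q_i\,Y_i(z)\tag{3}$$

with analytic vector fields. The drift $X_0$ conserves the locked energy

$$H=\tfrac12|P|^2+\tfrac12\Pi^TI^{-1}\Pi+U .$$

Any function $F(\rho,P,\Pi)$ on $T^*SE(3)$ is rotation invariant. Its Hamiltonian field $X_F=\{\cdot,F\}$ is therefore tangent to the level set $\mathcal M$ of the total angular momentum. With subscripts denoting gradients,

$$X_F\rho=F_P+\rho\times F_\Pi,\quad X_FP=-F_\rho+P\times F_\Pi,\quad X_F\Pi=\Pi\times F_\Pi+\rho\times F_\rho+P\times F_P .\tag{4}$$

For fixed $q$, we have $X_0=X_H$.

**Definition 1.** A *$\delta$-maneuver* is a $C^1$, piecewise $C^2$ joint motion in $\mathcal Q$ of finite duration. It begins and ends with $\dot q=0$ and satisfies $|\dot q_i|,|\ddot q_i|\le\delta$.

### 3.2. Bound States

Let $r_*$ be a safety radius that keeps the spacecraft clear of the planet. Let $a=|j|^2$ be the radius of the circular Kepler orbit with angular momentum $j$. Define

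$$E_*=\min\Big\{0,\ \inf_{r=r_*}H\Big\},\qquad \mathcal R=\{z:\ r>r_*,\ H<E_*,\ q\in\mathcal Q\}.\tag{5}$$

We call the elements of $\mathcal R$ *bound states*. For a point mass, the same conditions select exactly the ellipses with angular momentum $j$ and periapsis above $r_*$. A *circular state* has $(\mathbf r,p)$ on the circular orbit with $L=j$, and arbitrary $R$ and $q\in\mathcal Q$.

**Lemma 1.** (Bound states) *There is $r_0$, depending only on the spacecraft, such that the following hold whenever $r_*\ge r_0$ and $a\ge r_*+r_0$.*

*(i) The flow of $X_0$ is complete on $\mathcal R$, and its recurrent points are dense there.*

*(ii) The set $\mathcal R$ is connected and contains all circular states, and $L\ne0$ on $\mathcal R$.*

*Proof.* See Appendix A. ∎

### 3.3. Zero-Momentum Motion

The fields $Y_i$ fix $\mathbf r$ and $p$. They move $(R,q)$ as the spacecraft would move in free space with zero momentum. Let $\mathcal B$ be the set of pairs $b=(G,q)$ reached in this way from $(\mathbb I,q_0)$, where $\mathbb I$ is the identity matrix. The *holonomy group* is $\mathcal H=\{G:(G,q_0)\in\mathcal B\}$. It is infinite whenever the curvature of $\mathcal A$ is nonzero somewhere. For $n=1$, it is generated by the base rotation produced by one full turn of the joint.

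Each $b\in\mathcal B$ defines a rigid body with

$$I_b=GI(q)G^T,\quad U_b(\rho)=U(G^T\rho,q),\quad T_b=\tfrac12\Pi^TI_b^{-1}\Pi,\quad H_b=\tfrac12|P|^2+T_b+U_b .\tag{6}$$

The field $X_b:=X_{H_b}$ is the pullback of $X_0$ to the slice $q=q_0$ by the corresponding flows of the $Y_i$.

**Definition 2.** A plane through the CoM is a *mirror plane* in a given configuration if the exterior potential is symmetric about it and stays symmetric about that fixed plane under every zero-momentum motion. A state is *planar* if the plane $j^\perp$ contains $\mathbf r$ and $p$ and is a mirror plane.

A planar arm whose bodies are symmetric about the plane of motion has a mirror plane. By (1), the normal of a mirror plane is a principal axis. It follows from (2) that the planar states are invariant under every joint motion.

## 4. Space Manipulator Controllability in Orbit

Let $\mathcal E$ be the set where $X_0,Y_1,\dots,Y_n$ fail the rank condition. It is a closed analytic set and, by (P1), a union of leaves. No motion enters or leaves it. Our first lemma adapts the recurrence argument of [8, 9] to bounded joint accelerations.

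**Lemma 2.** (Recurrence) *In the setting of Lemma 1, suppose that $\mathcal R\setminus\mathcal E$ is connected. Then, for every $\delta>0$, any two of its states are joined by a $\delta$-maneuver that stays in it.*

*Proof.* See Appendix B. ∎

It remains to locate $\mathcal E$. The flows of the $Y_i$ identify all its slices, so it suffices to study the slice $\mathcal E_0\subset\mathcal M$ at $q_0$. This slice is invariant under every $X_b$.

**Definition 3.** An *invariant piece* is a connected immersed analytic submanifold $\mathcal O\subset\mathcal M$ to which every $X_b$ is tangent. An analytic function $F(\rho,P,\Pi)$ is *available* on $\mathcal O$ if $X_F$ is tangent to $\mathcal O$.

Available functions are closed under linear combinations, composition with analytic functions, Poisson brackets and local $C^1$ limits. For two potentials $W(\rho)$ and $W'(\rho)$, equation (4) at $q_0$ gives

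$$\{W,\{W',H\}\}=\langle W,W'\rangle:=\nabla W\cdot\nabla W'+(\rho\times\nabla W)^TI(q_0)^{-1}(\rho\times\nabla W').\tag{7}$$

Thus available potentials are closed under $\langle\cdot,\cdot\rangle$. This is the Hamiltonian form of the symmetric product used by Lewis and Murray [17].

The argument has three steps. We first combine shapes so that their inertial effects cancel while their gravitational effects do not. We next generate a radial impulse from the resulting potential. Finally, we use that impulse to separate the terms of $H_b$ by their rates of decay in $r$. The three lemmas below are stated under Assumption 1.

**Lemma 3.** (A purely gravitational input) *The potentials $U_b$ span an infinite-dimensional space. Consequently, some finite linear combination of the $H_b$ is a nonzero harmonic function $W(\rho)=O(x^3)$.*

*Proof.* See Appendix C. ∎

**Lemma 4.** (Radial impulse) *There is a function $\Delta(\rho)\not\equiv0$, regular at infinity and depending only on the spacecraft, with the following property. If $Z$ is its zero set, then $r$ is available on every invariant piece with $\rho(\mathcal O)\not\subset Z$.*

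*Proof.* See Appendix D. ∎

**Lemma 5.** (Separation) *Let $j\neq0$, and let $r$ be available on an invariant piece $\mathcal O$. Then $\mathcal O$ is open in $\mathcal M$, or $L\equiv0$ on $\mathcal O$, or $\mathcal O$ consists of planar states.*

*Proof.* See Appendix E. ∎

**Theorem 1 (Controllability of Spacecraft-Manipulator Systems by Joint Motion).** *Under Assumption 1 there is a length $r_0$, depending only on the spacecraft, with the following property. Let $r_*\ge r_0$ and $a\ge r_*+r_0$. Let $\mathcal Q\subseteq\mathbb T^n$ be any nonempty connected open set, and let $\delta>0$.*

*(i) The invariant set $\mathcal E$ has codimension at least two. Any two states of $\mathcal R\setminus\mathcal E$ are joined by a $\delta$-maneuver that stays in $\mathcal R$.*

*(ii) If the holonomy group is infinite, then $\mathcal R\cap\mathcal E$ is exactly the set of planar bound states. In this case, every two bound states can be joined if and only if the spacecraft has no mirror plane.*

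*Proof.* See Appendix F. ∎

**Corollary 1.** (One hinge) *Consider two rigid bodies connected by one revolute joint. For Lebesgue-almost every choice of their masses, centers of mass and inertia tensors, Assumption 1 holds, the holonomy group is infinite, and there is no mirror plane. This is true whatever the higher moments of the bodies are. In the setting of Theorem 1, any two bound states are then joined by a $\delta$-maneuver.*

*Proof.* The parameters form a connected open set. With $q_0=0$, Assumption 1 fails only on a proper analytic subset. The generator $G$ of $\mathcal H$ is analytic in the parameters. Define $g$ by $g^\wedge=G-G^T$.

Suppose that the second body is a balanced wheel with axis $u$ and small axial moment $J$. Then $G=\exp(-2\pi J(I^{-1}u)^\wedge)$. Its angle is small and nonzero, and its axis is not principal when $u$ is not principal. Hence $\operatorname{tr}G$ is nonconstant and $g\times I(q_0)g\not\equiv0$. For almost all parameters, $G$ therefore has infinite order and a nonprincipal axis.

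The mirror normals at $q_0$ are among the three principal axes, and $G$ permutes them. Each is thus fixed by a power of $G$, and must be the axis of $G$. So there are none. ∎

**Remark 1.** Assumption 1(b) cannot be dropped. Take two identical homogeneous balls whose centers are equidistant from the hinge axis and lie in a plane normal to it. Zero-momentum motion keeps the line of centers fixed, and the locked system is symmetric about that line. The component of $S$ along the line is therefore conserved under every joint motion.

**Remark 2.** Assumption 1(a) is used only to produce $W$. Theorem 1 therefore also holds for a triaxial spacecraft with one axisymmetric reaction wheel of axis $u$, provided that its potential has a nonzero azimuthal harmonic of order at least three about $I^{-1}u$. That Fourier component of $H_b$ has no kinetic part and serves as $W$.

**Remark 3.** The maneuvers stay in $\mathcal R$. If the joints are locked at any instant, the spacecraft neither escapes nor reaches the safety radius.

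## 5. Maneuver Time

Theorem 1 gives no bound on duration. We now determine the time cost of a change of eccentricity for a freely reorienting manipulator. Scale all lengths of the spacecraft by $\varepsilon$, keep its mass fixed, and use units with $m=\mu=|j|=1$.

Let $Q(q)=(\operatorname{tr}I)\mathbb I-3I$ be the quadrupole tensor before scaling, with extreme eigenvalues $\lambda_\pm(q)$. Its Mohr disc is the disc in $\mathbb R^2$ with diameter $[\lambda_-,\lambda_+]\times\{0\}$. Let $\mathcal K$ be the convex hull of these discs over all $q$, and let $h_{\mathcal K}$ be its support function. With $w=1+e\cos f$, define

$$\Gamma(e)=\min_{\kappa\in\mathbb R}\int_0^{2\pi}h_{\mathcal K}\Big(-\tfrac32w^2\sin f,\ \ w\big[(1+w)\cos f-\kappa\big]\Big)\,df .\tag{8}$$

Under Assumption 1(b), the origin is interior to $\mathcal K$. Hence the minimizers are uniformly bounded for $e\in[0,1]$, and $\Gamma$ is positive and continuous.

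**Theorem 2 (Minimum Time for an Eccentricity Change).** *Suppose that Assumption 1(b) holds, $\mathcal H=SO(3)$, and there are no limits on joint angles, rates or accelerations. Let $0<e_0<e_1<1$, with these orbits clear of the planet. Let $\sigma_\varepsilon\to0$ and $\sigma_\varepsilon/\varepsilon^2\to\infty$. Denote by $t_\varepsilon$ the infimum of the durations of all motions with $|S|\le\sigma_\varepsilon$ that take the osculating eccentricity from $e_0$ to $e_1$. Then*

$$\lim_{\varepsilon\to0}\varepsilon^2t_\varepsilon=\int_{e_0}^{e_1}\frac{2\pi\,de}{(1-e^2)^{3/2}\,\Gamma(e)} .\tag{9}$$

*Proof.* See Appendix G. ∎

### 5.1. Discussion

Suppose that one Mohr disc, of radius $\varrho$, contains all the others. Then

$$\Gamma(0)=\varrho\int_0^{2\pi}\sqrt{\tfrac94\sin^2f+4\cos^2f}\;df\approx11.05\,\varrho .$$

In our normalization, the optimal torque-free rate of [10, Eq. (3.20)] is $2\varrho(3+e^2)$. Near a circular orbit, allowing a torque with zero mean thus increases the best rate by a factor of about $1.84$.

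The absolute rate is small. In physical units it is about $11\varrho/(ma^2)$ per revolution. For $\varrho/m=10\ \mathrm m^2$ and $a=7000$ km, this is $2\times10^{-12}$. The constant eccentricity assumed in [5] is therefore accurate over a servicing mission. Appreciable orbit changes by joint motion require large structures or small central bodies.

## 6. Conclusion

For revolute-joint spacecraft satisfying two explicit conditions on the locked inertia, total angular momentum is the only obstruction to transfers between almost all bound states on large orbits. With infinite holonomy, mirror symmetry accounts for all remaining states, and one generic hinge leaves none. We have not identified the exceptional set when the holonomy is finite, and we have not computed $r_0$. The time law requires full holonomy and unrestricted joint motion. Its counterpart for a single slow joint remains open.

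## Appendix A. Proof of Lemma 1

(i) Fix $q$ and $E<E_*$. The set $\{r>r_*,\ H\le E\}$ is bounded because $E<0$, and its closure avoids $r=r_*$. It is therefore compact and invariant under $X_0$.

The field $X_0$ preserves $d\mathbf r\,dp\,dR$, where $dR$ is Haar measure. Indeed, the first two equations in (2) contribute no divergence, and the third contributes $\operatorname{tr}(I^{-1}\Pi^\wedge)=0$. Poincaré's recurrence theorem gives (i).

(ii) All constants below depend only on the spacecraft. Fix $(R,q)$. By compactness, each component of the corresponding slice of $\mathcal R$ contains a local minimum of $H$ with respect to $(\mathbf r,p)$. With $\Omega=RI^{-1}\Pi$, such a point satisfies

$$p=\Omega\times\mathbf r,\qquad |\Omega|^2\mathbf r-(\Omega\cdot\mathbf r)\Omega=R\nabla U=\mathbf r/r^3+O(r^{-4}).$$

Thus $\Omega\ne0$, and the cosine of the angle between $\Omega$ and $\mathbf r$ is $O(r^{-2})$. It follows that $|\Omega|^2=r^{-3}(1+O(r^{-2}))$ and $j=r^2\Omega+O(|\Omega|)$. Hence $(\mathbf r,p)$ is within relative distance $O(a^{-2})$ of a circular state. On the segment joining the two, we have $r>r_*$, $|S|=O(a^{-3/2})$ and

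$$H\le-\frac1{2a}+Ca^{-3}.\tag{10}$$

The same bound holds at every circular state.

The Cauchy–Schwarz inequality gives $|j|^2\le(r^2+1)(|p|^2+\Pi^TI^{-1}\Pi)$. On $r=r_*$, therefore,

$$H\ge\frac{a}{2(r_*^2+1)}-\frac1{r_*}-Cr_*^{-3}.$$

If $a\ge3r_*$, the right side is positive for large $r_0$. If $a<3r_*$, it is at least

$$-\frac1{2a}+\frac{(a-r_*)^2}{2ar_*^2}-C'r_*^{-3}\ \ge\ -\frac1{2a}+\Big(\frac{r_0^2}6-C'\Big)r_*^{-3}.$$

In both cases $E_*$ exceeds the right side of (10) when $r_0$ is large. Every bound state is thus connected within $\mathcal R$ to the set of circular states, which is connected.

Finally, $L=0$ would give $S=j$ and $H\ge a/2-1/(r_*-1)>0$. ∎

## Appendix B. Proof of Lemma 2

We consider only trajectories in $D=\mathcal R\setminus\mathcal E$, which is open and invariant under $X_0$. Let $A(z)$ be the set reached from $z$ by $\delta$-maneuvers, and let $C$ be its closure in $D$.

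Adjoin $\dot q$ to the state and take $\ddot q$ as the input. The bracket of the $i$th input field with the new drift is $Y_i$, so the extended system satisfies the rank condition. By (P2), it reaches an open set arbitrarily close to $(z,0)$. Fix a value of $\dot q$ in this set and brake to rest. Braking acts on the remaining variables as a local diffeomorphism close to the identity. Hence $A(z)$ has interior points arbitrarily near $z$.

The same holds at each point of $A(z)$, so the interior of $A(z)$ is dense in $C$. Reversing time shows that the set of states from which a given $z'$ can be reached also has nonempty interior.

By Lemma 1, the recurrent points in the interior of $A(z)$ are dense in $C$. The backward $X_0$-trajectory of a recurrent point lies in the closure of its forward trajectory. Thus $C$ is invariant under $X_0$ in both time directions.

Now apply $\ddot q_i=\pm\delta$ for time $t$, then $\ddot q_i=\mp\delta$ for time $t$, and then flow along $X_0$ for time $-2t$. This operation preserves $C$. In local coordinates it is

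$$y\mapsto y\pm\delta t^2Y_i(y)+O(t^3).$$

Iterating and letting $t\to0$ shows that $C$ is invariant under the local flows of $\pm Y_i$. By (P1), $C=D$. The dense set $A(z)$ therefore meets the set from which $z'$ can be reached. ∎

## Appendix C. Proof of Lemma 3

Choose a joint, and locked values of the other joints, such that $\operatorname{tr}I$ depends on its angle $\theta$. The joint separates two rigid parts $\nu_0$ and $\nu_1$. By the parallel axis theorem, both of their centers of mass lie off its axis.

**Multipoles as binary forms.** Write $y_\pm=y_1\pm iy_2$ and

$$\zeta(y)=u_1^2y_+-u_2^2y_-+2u_1u_2y_3 .$$

For a distribution $\nu$ with CoM $\bar y$, define

$$M_l=\frac1{l!}\int\zeta(y-\bar y)^l\,d\nu(y).$$

This is a binary form of degree $2l$ in $(u_1,u_2)$. Since $\zeta(y)^l$ is harmonic in $y$, the form $M_l$ depends linearly on the exterior potential. Rotations of $\nu$ act on it through $SU(2)$. Its $SL_2$-invariants, and the joint invariants of several $M_l$, can therefore be computed in any frame.

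Take the joint axis as the third coordinate axis. Rotate $\nu_1$ by $\theta/2$ and $\nu_0$ by $-\theta/2$. Then $M_l$ is a Laurent polynomial of degree at most $l$ in $\tau=e^{i\theta/2}$. Let $N_l$ be the coefficient of $\tau^l$. With $s=u_1^2$ and $t=u_2^2$,

$$N:=\sum_lN_l=e^{-c_1s-c_0t}\Big(\int e^{sy_+}d\nu_1+\int e^{-ty_-}d\nu_0\Big).$$

Here the integrals are taken at $\theta=0$, and both $c_1=\int y_+d\nu_1$ and $c_0=-\int y_-d\nu_0$ are nonzero. We have $(\partial_s+c_1)N|_{s=0}=c_1e^{-c_0t}$. Using square brackets for coefficients, we obtain

$$[st^l]N_{l+1}+c_1[t^l]N_l=\frac{c_1(-c_0)^l}{l!}\ne0 .\tag{11}$$

The same identity holds with $(s,c_1)$ and $(t,c_0)$ interchanged.

**Invariants of large degree.** Let $l\ge1$. Suppose that a linear form divides both $N_l$ and $N_{l+1}$ to powers greater than half their degrees. By (11), one of these forms is nonzero. Such a factor of a nonzero form is unique, and both forms are even in $u_1$. The factor is therefore proportional to $u_1$ or $u_2$. The first case contradicts (11), and the second contradicts its counterpart.

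By (P6), there is an invariant $\Psi$, of some bidegree $(d,d')\ne(0,0)$, with $\Psi(N_l,N_{l+1})\ne0$. Consequently,

$$\deg_\tau\Psi(M_l,M_{l+1})=dl+d'(l+1)\ge l(d+d').\tag{12}$$

**Infinite dimension.** Let $b(\theta)$, $\theta\in\mathbb R$, be a zero-momentum motion of the chosen joint in $\mathcal B$. Suppose that the $U_{b(\theta)}$ span a finite-dimensional space. Then $U_{b(\theta)}=\sum_{i=1}^ka_i(\theta)F_i$ with fixed potentials $F_i$ and analytic functions $a_i$. By invariance, $\Psi(M_l,M_{l+1})$ is a homogeneous polynomial of degree $d+d'$ in the $a_i$, with constant coefficients.

Use (P7) to extend the degree to the field $\mathbb C(\tau,a_1,\dots,a_k)$ of meromorphic functions of $\theta$. Put $C=\max_i\deg a_i$. Then the left side of (12) is at most $C(d+d')$. This is a contradiction for $l>C$.

Finally, the kinetic parts of the differences $H_b-H_{b'}$ lie in the six-dimensional space of quadratic forms in $\Pi$. Their potential parts span an infinite-dimensional space. Some combination of these differences is therefore a nonzero potential $W$. It is harmonic, and it is $O(x^3)$ by (1). ∎

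## Appendix D. Proof of Lemma 4

Write $I=I(q_0)$ and use its principal axes $\mathbf e_1,\mathbf e_2,\mathbf e_3$. On $T^*S^2$, with covector $\eta$, put

$$T=\tfrac12(\gamma\times\eta)^TI^{-1}(\gamma\times\eta).$$

This is the geodesic Hamiltonian of an analytic metric, the Poisson sphere. Its flow conserves $|\eta|^2$.

**Step 1: the Poisson sphere has no nonzero local Killing field.** The coordinate reflections are isometries. Their fixed circles are closed geodesics, with the distinct lengths $2\pi\sqrt{I_i}$.

A nonzero local Killing field would extend globally by (P5). The identity component of the isometry group would then be either transitive on unit tangent vectors or a circle with exactly two fixed points. In the second case the reflections permute the fixed points, so these are $\pm\mathbf e_i$ for some $i$. In either case, an isometry would carry one coordinate circle onto another. This contradicts their lengths being distinct.

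**Step 2: generated potentials.** The function $W$ of Lemma 3 is available on every invariant piece. By (7), so are

$$W_1=\langle W,W\rangle,\qquad W_2=\langle W,W_1\rangle,\qquad W_3=\langle W_1,W_1\rangle .$$

All four are regular at infinity. We have $W=x^{l+1}(Y(\gamma)+O(x))$ for a nonzero spherical harmonic $Y$ of degree $l\ge2$. Hence $W_1=x^{2l+2}(2T(dY)+O(x))$.

Put $\xi=\nabla W\times\nabla W_1$. If $\xi\equiv0$, the leading terms show that $T(dY)/Y^2$ is locally constant. Near a maximum of $|Y|$ this constant is zero, so $Y$ would be constant. Thus $\xi\not\equiv0$.

If $\xi\cdot\nabla W_i\not\equiv0$ for $i=2$ or $i=3$, take $\Delta=\xi\cdot\nabla W_i$. Otherwise take $\Delta=|\xi|^2$; Step 3 shows that $\xi\cdot\gamma\equiv0$ in this case. With either choice, $dr$ is a linear combination of differentials of available potentials wherever $\Delta\ne0$. So $X_r$ is tangent to $\mathcal O$ at those points. If $\rho(\mathcal O)\not\subset Z$, they are dense in $\mathcal O$ by analyticity, and $r$ is available.

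**Step 3: the remaining case.** Suppose that $\xi\cdot\nabla W_2=\xi\cdot\nabla W_3=0$. Where $\xi\ne0$, the map $(W,W_1)$ is locally a Riemannian submersion for the metric dual to (7). In polar coordinates, with radial momentum $v$, the geodesic Hamiltonian of this metric is

$$\tfrac12v^2+\tfrac12x^2|\eta|^2+T .$$

By (P4), the covectors that annihilate $\xi$ form an invariant hypersurface of its flow.

Assume that $\xi\cdot\gamma\not\equiv0$. Over a dense open set, this hypersurface is a graph $v=\Lambda(x,\gamma,\eta)$, with $\Lambda$ linear in $\eta$. Its invariance means that

$$\Lambda\,\partial_r\Lambda+\{\Lambda,T\}+\tfrac12x^2\{\Lambda,|\eta|^2\}=x^3|\eta|^2,\tag{13}$$

where the brackets are those of $T^*S^2$. In particular, $\Lambda\not\equiv0$. Since $\xi$ is regular at infinity, we have $\Lambda=x^k(\Lambda_0+O(x))$ for some integer $k$ and all $\gamma$ in a dense open set. Here $\Lambda_0\not\equiv0$ is linear in $\eta$ and is a quotient of analytic functions on $T^*S^2$. The lowest power of $x$ in (13) gives the following equations.

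| Exponent | Leading equation |
|---|---|
| $k\le-2$ | $\Lambda_0^2=0$ |
| $k=-1$ | $\{1/\Lambda_0,T\}=1$ |
| $k=0,1,2$ | $\{\Lambda_0,T\}=0$ |
| $k=3$ | $\{\Lambda_0,T\}=\eta\cdot\eta$ |
| $k\ge4$ | $\eta\cdot\eta=0$ |

The first and last cases are impossible. The middle case gives a local Killing field, contrary to Step 1.

In the other two cases, a quotient $F$ of analytic functions has a constant positive derivative along each geodesic with $\eta\ne0$. Choose a recurrent point of the geodesic flow at which $F$ is analytic and $\eta\ne0$. Along its trajectory, $F$ is meromorphic in time. Hence $F(t)=F(0)+ct$ with $c>0$ wherever $F$ is defined. But the trajectory returns at arbitrarily late times to a neighborhood on which $F$ is bounded. This contradiction proves that $\xi\cdot\gamma\equiv0$. ∎

## Appendix E. Proof of Lemma 5

The radial momentum $v=\{r,H_b\}$ is available. Bracketing with $v$ differentiates with respect to $r$ at fixed $v,\gamma,|L|,\Pi$. Consider

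$$H_b^s=\tfrac12v^2+T_b+\frac{|L|^2}{2(r+s)^2}+U_b\big((r+s)\gamma\big).$$

At each point of $\mathcal O$, its Hamiltonian field is analytic in $s$, and all its $s$-derivatives at $s=0$ are tangent to $\mathcal O$. Thus $H_b^s$ is available for every $s\ge0$.

Subtract the available function $\frac12v^2-1/(r+s)$ and let $s\to\infty$. This shows that $T_b$ is available. Subtract $T_b$ as well, multiply by $(r+s)^2$, and take the limit again. This gives $|L|^2$, and hence $U_b$. One more step, using (1), gives $\phi=\gamma^TI\gamma$, where $I=I(q_0)$. By (4),

$$\{\phi,\{\phi,|L|^2\}\}=8(\gamma^TI^2\gamma-\phi^2).$$

In principal axes, the matrices $\mathbb I,I,I^2$ span the diagonal matrices. So $\gamma_i^2$ and $\rho_i^2$ are available for $i=1,2,3$.

**Case 1: $\rho_1\rho_2\rho_3\ne0$ at some point of $\mathcal O$.** Near that point, $u\cdot\partial_p$ is tangent to $\mathcal O$ for every $u\in\mathbb R^3$. Let $\Theta(\omega)$ denote the field $\dot R=R\omega^\wedge$. Then

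$$V_u=[u\cdot\partial_p,X_H]=u\cdot\partial_{\mathbf r}-\Theta\big(I^{-1}R^T(\mathbf r\times u)\big)$$

is tangent. Taking $u=\mathbf r$ pointwise shows that $\mathbf r\cdot\partial_{\mathbf r}$ is tangent. So is

$$[\mathbf r\cdot\partial_{\mathbf r},V_u]=-u\cdot\partial_{\mathbf r}-\Theta\big(I^{-1}R^T(\mathbf r\times u)\big).$$

The two terms of $V_u$ are therefore tangent separately. Their brackets give $\Theta(I^{-1}R^T(u'\times u))$ for all $u,u'$. These fields span all nine directions, so $\mathcal O$ is open.

**Case 2: one coordinate, say $\rho_3$, vanishes identically on $\mathcal O$.** By analyticity, this is the only other possibility. Suppose that $L\not\equiv0$.

Applying $X_{|L|^2}$ to $\rho_3=0$ gives $P_3=0$. Applying $X_{T_b}$ to both equations gives

$$(\rho\times I_b^{-1}\Pi)_3=(P\times I_b^{-1}\Pi)_3=0 .$$

Where $L\ne0$, the vectors $\rho$ and $P$ span $\mathbf e_3^\perp$. Taking $I_b=I$ shows that $\Pi\parallel\mathbf e_3$ there, and hence on all of $\mathcal O$.

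Applying $X_{U_b}$ to $P_3=0$ gives $\partial_3U_b=0$ on $\rho(\mathcal O)$. The flows of $v$ and $|L|^2$ move $\rho$ over an open part of the plane $\rho_3=0$. The part of $U_b$ that is odd in $\rho_3$ is harmonic and has zero Cauchy data there, so it vanishes identically. Thus $\mathbf e_3^\perp$ is a mirror plane. Both $L$ and $S$ are normal to it, and the states of $\mathcal O$ are planar. ∎

## Appendix F. Proof of Theorem 1

**Part (i).** The leaf of the fields $X_b$ through a point of $\mathcal E_0$ is an invariant piece. It is not open, since otherwise the leaf of (3) would be open, contrary to (P1). Lemmas 4 and 5 give

$$\mathcal E_0\subseteq\{\rho\in Z\}\cup\{L=0\}\cup\{\text{planar states}\}.$$

The last two sets have codimension at least two, because a mirror plane at $q_0$ is one of the three principal planes. In particular, $\mathcal E_0$ has empty interior.

Suppose that $\mathcal E_0$ has codimension one. By (P3), it coincides near some point with $\{\rho\in\Sigma\}$ for a smooth surface $\Sigma\subset Z$. Invariance then requires

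$$\dot\rho=P+\rho\times I^{-1}(R^Tj-\rho\times P)$$

to be tangent to $\Sigma$ for an open set of $P$. The linear part of this map is the positive definite matrix of the form (7), so this is impossible.

Hence $\mathcal E$ has codimension at least two. Lemma 1 and (P3) show that $\mathcal R\setminus\mathcal E$ is connected, and Lemma 2 applies.

**Part (ii).** The planar states form an invariant set with empty interior, so they belong to $\mathcal E$. For the converse, we may enlarge $r_0$ by amounts that depend only on the spacecraft. The flows of the $Y_i$ preserve $r$, $L$ and planarity. It therefore suffices to show that a point $z\in\mathcal E_0$ with $r>r_0$ and $L\ne0$ is planar.

The closure of the infinite group $\mathcal H$ contains all rotations about some axis. Choose body axes so that this axis is $\mathbf e_3$; it need not be principal. The closed set $\mathcal E_0$ is invariant under $R\mapsto RG$ for $G\in\mathcal H$, and hence under the flow of $\Pi_3$. The leaf through $z$ of $X_{\Pi_3}$ and the $X_b$ thus lies in $\mathcal E_0$ and is not open.

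Let $\mathcal O$ be a connected neighborhood of $z$ in this leaf on which $r>r_0$ and $L\ne0$. If $\rho(\mathcal O)\not\subset Z$, Lemmas 4 and 5 finish the proof. Assume therefore that $\rho(\mathcal O)\subset Z$.

The leading coefficient of $\Delta$ at $x=0$ is not identically zero. Hence, for large $r_0$, the set $Z$ contains no open part of a sphere of radius greater than $r_0$. Since $X_{\Pi_3}\gamma=\gamma\times\mathbf e_3$, equation (4) yields the following restriction.

$(\ast)$ At no point of $\mathcal O$ do the gradients $F_\Pi$ of available functions $F(\rho,\Pi)$, together with $\mathbf e_3$, span $\mathbb R^3$.

Indeed, the corresponding flows fix $r$, and would move $\gamma$ over an open set.

Let $H_b^\varphi$ be the Hamiltonian of the body $b$ rotated by $\varphi$ about $\mathbf e_3$. It is a limit of functions $H_{b'}$. Thus it is available, and so are its Fourier components in $\varphi$.

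*Case 1: $\mathbf e_3$ is not a principal axis of some $I_b$.* The first Fourier components are

$$\frac1\pi\int_0^{2\pi}\cos(\varphi-\psi)\,H_b^\varphi\,d\varphi=\Pi_3\,(u_\psi\cdot\Pi)+W_\psi,\qquad W_\psi=x^3\big(\gamma_3\,(u'_\psi\cdot\gamma)+O(x)\big).$$

Here $u_\psi$ and $u'_\psi$ run through circles of nonzero radius about the origin of $\mathbf e_3^\perp$. Restriction $(\ast)$ forces $\Pi_3\equiv0$ on $\mathcal O$. The Hamiltonian field of $\Pi_3(u_\psi\cdot\Pi)$ is then a multiple of $X_{\Pi_3}$ along $\mathcal O$. Hence $W_\psi$ is available.

Applying $X_{W_\psi}$ to $\Pi_3=0$ gives $W_{\psi+\pi/2}=0$ on $\mathcal O$. So every $W_\psi$ vanishes on $\mathcal O$. Applying $X_H$ and then $X_{W_\psi}$ gives $\langle W_\psi,W_\psi\rangle=0$. Therefore $\nabla W_\psi=0$ on $\mathcal O$ for every $\psi$.

However, $\gamma_1\gamma_3$ and $\gamma_2\gamma_3$ have no common critical point on $S^2$. By compactness, the gradients $\nabla W_\psi$ have no common zero for large $r$. This case is excluded by enlarging $r_0$.

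*Case 2: $\mathbf e_3$ is a principal axis of every $I_b$.* Since $I(q_0)$ is triaxial, the second Fourier components have kinetic parts spanning $\Pi_1^2-\Pi_2^2$ and $\Pi_1\Pi_2$. Restriction $(\ast)$ forces $\Pi\parallel\mathbf e_3$ on $\mathcal O$. By (4), the torque $\rho\times\nabla U_b$ is then parallel to $\mathbf e_3$. It is also orthogonal to $\rho$.

Suppose that $\rho_3\not\equiv0$. Then the torque vanishes on $\mathcal O$, so $\rho$ is a critical point of $U(\cdot,q_0)$ on its sphere. For large $r$ these critical points are isolated, by (1) and because $\gamma^TI\gamma$ is a Morse function. Invariance under rotation about $\mathbf e_3$ forces $\gamma\equiv\pm\mathbf e_3$. The equation $X_H\gamma=0$ now gives $P\parallel\rho$, contradicting $L\ne0$.

Hence $\rho_3\equiv0$. Applying $X_b$ twice gives $P_3=0$ and $\partial_3U_b=0$ on $\mathcal O$. By rotation and analyticity, every $\partial_3U_b$ vanishes on the whole equatorial circle through $\rho(z)$.

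If some $U_b$ is not even in $\rho_3$, fix one such $b$, independently of $z$. Its derivative $\partial_3U_b$ is not identically zero on the equatorial plane, by uniqueness for the harmonic Cauchy problem. Being regular at infinity, it cannot vanish on a whole equatorial circle of large radius. Enlarging $r_0$ gives a contradiction. So $\mathbf e_3^\perp$ is a mirror plane, and $z$ is planar.

Finally, if there is no mirror plane, then $\mathcal R\cap\mathcal E$ is empty and part (i) joins all bound states. If there is one, the circular states include both planar and nonplanar states, and these cannot be joined. ∎

## Appendix G. Proof of Theorem 2

Let $\hat r$ and $\hat t$ be the radial and transverse unit vectors, and put $\tilde Q=RQR^T$. Define

$$\alpha=\hat r^T\tilde Q\hat r,\qquad \beta=\hat t^T\tilde Q\hat r .$$

The inequality $(\tilde Q-\lambda_-)(\lambda_+-\tilde Q)\ge0$ shows that $(\alpha,\beta)$ lies in the Mohr disc. Every point of its boundary is attained with the intermediate principal axis normal to the orbit.

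By (1), the perturbing force is

$$\varepsilon^2r^{-4}\big(\tilde Q\hat r-\tfrac52\alpha\hat r\big)+O(\varepsilon^3),$$

whatever the joint rates. The spin bound gives $|L|=1+o(1)$. In terms of the true anomaly $f$, Gauss's equations become

$$\begin{aligned}\frac{de}{df}&=\varepsilon^2\Big(-\tfrac32w^2\sin f\;\alpha+w\big[(1+w)\cos f+e\big]\beta+o(1)\Big),\\ \frac{d|L|}{df}&=\varepsilon^2\big(w\beta+o(1)\big),\qquad \frac{dt}{df}=w^{-2}+o(1).\end{aligned}\tag{14}$$

The errors are uniform over all admissible motions with $e$ in a compact subset of $(0,1)$. Let $\Phi(e)$ be a primitive of the integrand in (9).

**Lower bound.** Restrict the motion to an interval on which $e$ passes from $e_0$ to $e_1$ and stays between them. Divide it into blocks of $N$ revolutions, where $\sigma_\varepsilon\ll\varepsilon^2N\ll1$. In each block, $e=\bar e+o(1)$, where $\bar e$ is its initial value.

Let $\kappa$ be a minimizer in (8) at $\bar e$. By (14), the increments over a complete block satisfy

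$$\Delta e-(\bar e+\kappa)\,\Delta|L|\le\varepsilon^2N\big(\Gamma(\bar e)+o(1)\big).$$

The change in $|L|$ is at most $2\sigma_\varepsilon=o(\varepsilon^2N)$. The block lasts $\Delta t=N\big(2\pi(1-\bar e^2)^{-3/2}+o(1)\big)$. Hence $\Delta\Phi\le\varepsilon^2(1+o(1))\Delta t$. The incomplete last block changes $\Phi$ by $o(1)$. Summing over the blocks gives

$$\liminf_{\varepsilon\to0}\varepsilon^2t_\varepsilon\ge\Phi(e_1)-\Phi(e_0).$$

**Upper bound.** Since $\mathcal H=SO(3)$, a zero-momentum motion joins any two values of $(R,q)$. For fixed $\varepsilon$, executing it sufficiently fast makes the effect of the drift in (3) arbitrarily small. By repeating such motions, $(R,q)$ can follow any piecewise continuous program as closely as desired, outside a set of times of arbitrarily small measure. Rapid switching then realizes convex combinations of the forces. Two kinds of revolution are therefore possible.

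First, consider measurable programs $(\alpha,\beta)(f)\in\mathcal K$. Their leading increments of $(e,|L|)$ over one revolution form a compact convex set. By convex duality, the largest increment of $e$ subject to $\int w\beta\,df=0$ is $\varepsilon^2\Gamma(e)$. Approximate a maximizing program with the intermediate axis normal to the orbit. The leading torque is then normal to the orbit and integrates to zero. This revolution gives

$$\Delta e=\varepsilon^2\big(\Gamma(e)+o(1)\big),\qquad \Delta S=o(\varepsilon^2).$$

Second, rotation about $\hat r$ and switching produce, to leading order, any torque orthogonal to $\hat r$ of size at most $c\varepsilon^2$, for some $c>0$. Choose the torque to be the projection of a fixed vector onto $\hat r^\perp$. The integral of $\mathbb I-\hat r\hat r^T$ over a revolution is positive definite. One revolution can thus produce any $\Delta S$ of size at most $c'\varepsilon^2$, with error $o(\varepsilon^2)$, while changing $e$ by $O(\varepsilon^2)$.

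Fix a large integer $K$ and start with $S=0$. Alternate $K$ revolutions of the first kind with one of the second kind, chosen to reset $S$ to $o(\varepsilon^2)$. Throughout the motion, $|S|=O(\varepsilon^2)$, so the spin bound holds for small $\varepsilon$. Summing the increments of $\Phi$ gives

$$\limsup_{\varepsilon\to0}\varepsilon^2t_\varepsilon\le\big(1+O(1/K)\big)\big(\Phi(e_1)-\Phi(e_0)\big).$$

Letting $K\to\infty$ proves (9). ∎
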